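\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\gmip}{\mathcal{G}_{MIP}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
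\newcommand{\vz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}

\title{Finite universal test sets for Mixed Integer Programming:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Puerto and Ruiz Alba that the mixed integer linear programs (MIPs) with a given matrix have a finite universal test set. We obtain such a set, in closed form, from Cramer's rule and the pigeonhole principle. The same two tools and one parametric linear program show that the particular set constructed by those authors is finite and universal, with no non-degeneracy assumption. Two examples show how the statement must be read for it to be true.
\end{abstract}

\section{Introduction}

An augmentation algorithm passes from a feasible solution to a better one along directions taken from a fixed list. The list is a universal test set when it suffices for all programs with a given constraint matrix. In linear programming the circuits form such a list, and in pure integer programming the Graver basis does; see \cite{Gra75,dLHL15}. The mixed case is more delicate, as the examples of Cook, Gerards, Schrijver and Tardos \cite{CGST86} and Hemmecke \cite{Hem03} show.

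Hemmecke \cite{Hem03} defined a mixed analogue of the Graver basis, which can be infinite although its elements have finitely many integer parts. A related approach, through decompositions of polyhedra, is due to Henk, K\"oppe and Weismantel \cite{HKW03}. Puerto and Ruiz Alba \cite[Theorem 9]{PR25} completed Hemmecke's integer parts to a finite universal test set $\cT(A)$. Their proof rests on the results of \cite{Hem03} and on a study of the degenerate points met by the dual simplex method, under a non-degeneracy assumption.

Our contribution is a proof based on the fact that a bounded subset of a grid is finite. Cramer's rule gives the grid, and the pigeonhole principle gives the bound. Both ingredients have earlier sources. The restriction to rational points is mentioned in \cite{PR25}, where it is attributed to \cite{CGST86}. Brand, Kouteck\'y and Ordyniak \cite{BKO21} use it to scale a MIP to an integer program, to which the theory of Graver bases can then be applied. That an integer vector can be split off any long mixed kernel vector is proved by Brand, Kouteck\'y, Lassota and Ordyniak \cite[Section 3.1]{BKLO21} with the Steinitz lemma. We prove it instead by rounding, in the manner of the classical bounds for linear Diophantine systems; compare Pottier \cite{Pot91}. The resulting argument needs no Hilbert bases, no Gordan--Dickson or Steinitz lemma, and no result of \cite{Hem03} or \cite{PR25}.

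Two points of the statement in \cite{PR25} need care. First, taken literally, it asks for a strict improvement in one step from every non-optimal feasible solution, and in general no finite set can provide this (Example~\ref{ex:ties}). The proof in \cite{PR25} starts by moving to a basic-integer solution along circuits. We allow these moves too, and show that they matter only when there are ties in the cost. Second, the construction of $\cT(A)$ must allow several basic columns to change at once (Example~\ref{ex:adjacent}).

Section~\ref{se:review} fixes the notation and the meaning of a test set. Section~\ref{se:explicit} contains the complete proof that a computable finite universal test set exists. Section~\ref{se:TA} proves the theorem for the set $\cT(A)$ itself, and Section~\ref{se:conclusions} closes with some remarks.

\section{Review of Test Sets for Mixed Integer Programming}\label{se:review}

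We use the notation of \cite{PR25}. Fix $\X=\R^{n_R}\times\Z^{n_I}$, $n=n_R+n_I$ and $A=(A^R,A^I)\in\Z^{m\times n}$, and consider the programs
\begin{equation}\tag{MIP}\label{eq:mip}
\min\{\vc^T\vx \mid A\vx=\vb,\ \zero\le\vx\le\vu,\ \vx\in\X\}
\end{equation}
with $\vb\in\Z^m$, $\vc\in\R^n$ and $\vu\in(\Z_{\ge0}\cup\{\infty\})^n$. Vectors are split as $\vx=(\vx^R,\vx^I)$, and $\ker_\X(A)=\ker(A)\cap\X$. A point is \concept{better} than another if its cost is strictly smaller. We write $\vs\sqsubseteq\vt$ if each $s_j$ lies between $0$ and $t_j$, ends included. Then also $\vt-\vs\sqsubseteq\vt$, and so
\begin{equation}\label{eq:between}
\vx,\ \vx+\vt \text{ feasible},\quad \vs\in\ker_\X(A),\quad \vs\sqsubseteq\vt
\quad\Longrightarrow\quad \vx+\vs,\ \vx+\vt-\vs \text{ feasible}.
\end{equation}

The \concept{slice} at $\vz\in\R^{n_I}$ is the polyhedron
\[
P(\vz)=\{\vy\in\R^n \mid A\vy=\vb,\ \zero\le\vy\le\vu,\ \vy^I=\vz\}.
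\]
A real variable $j\le n_R$ is \concept{free} at $\vy$ if $0<y_j<u_j$, and \concept{tight} otherwise. A point of a slice is a vertex exactly when the columns of its free variables are linearly independent. A \concept{basic-integer solution} is a feasible solution that is a vertex of its slice.

The \concept{padded circuits} are the vectors $(\vs^R,\zero)$, where $\vs^R$ is a non-zero vector of $\ker(A^R)$ with inclusion-minimal support and coprime integer entries. They form a finite set $\cC(A^R)$. A set $\cT$ \concept{improves} $\vx$ if $\vx+\lambda\vt$ is a better feasible solution for some $\vt\in\cT$ and $\lambda>0$. It is a classical fact of linear programming that $\cC(A^R)$ improves every feasible solution that is not optimal in its own slice \cite{Gra75,dLHL15}.

The next example, of the kind given in \cite{CGST86,Hem03}, limits what a finite set can do.

\begin{example}\label{ex:ties}
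Consider $\min\{-x_3 \mid x_1+x_2+x_3=1,\ x_1,x_2\in\R_{\ge0},\ x_3\in\Z_{\ge0}\}$. For $0<\theta<1$, the only feasible solution better than $(\theta,1-\theta,0)$ is $(0,0,1)$. The directions $(-\theta,\theta-1,1)$ are pairwise non-parallel, so no finite set improves all these points. One must first slide, at no cost, along the padded circuit $(1,-1,0)$.
\end{example}

We therefore use the property that the proof in \cite{PR25} addresses.

\begin{definition}\label{de:test}
A set $\cT$ with $\cC(A^R)\subseteq\cT\subseteq\ker_\X(A)$ is a \concept{universal test set} if, for all $\vb$, $\vc$ and $\vu$, it improves every non-optimal basic-integer solution of \eqref{eq:mip}.
\end{definition}

Such a set also serves for all other feasible solutions, up to the slides seen in Example~\ref{ex:ties}.

\begin{lemma}\label{le:slide}
Let $\cT$ be a universal test set and $\vx$ any non-optimal feasible solution. At most $n_R$ steps along padded circuits of cost zero lead from $\vx$ to a feasible solution that $\cT$ improves. In particular, if no padded circuit has cost zero, then $\cT$ improves every non-optimal feasible solution.
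\end{lemma}

\begin{proof}
If $\cT$ does not improve $\vx$, then $\vx$ is not basic-integer, so some padded circuit $\vs$ is supported on its free variables. Both $\vx\pm\varepsilon\vs$ are feasible for small $\varepsilon>0$, hence $\vc^T\vs=0$. Choose the sign of $\vs$ so that it has a negative entry, and move along $\vs$ until a bound is met. The number of free variables drops, so this can be repeated at most $n_R$ times.
\end{proof}

\section{Building an explicit test set}\label{se:explicit}

Let $D$ be the least common multiple of the absolute values of the non-zero subdeterminants of $A^R$, with $D=1$ if there are none, and let
\[
N=\prod_{i=1}^m\Bigl(1+\sum_{j=1}^n|a_{ij}|\Bigr).
\]
We call $\frac1D\Z^n$ the \concept{grid}.

\begin{lemma}\label{le:grid}
If $\vv\in\R^n$ is supported on linearly independent columns of $A^R$ and $A\vv$ is integral, then $\vv$ lies on the grid. Every basic-integer solution lies on the grid.
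\end{lemma}

\begin{proof}
The first claim is Cramer's rule. It applies to the free part of a basic-integer solution, because $\vb$ and all the other coordinates of the solution are integral.
\end{proof}

\begin{lemma}\label{le:split}
If $\vt\in\R^n$, $A\vt=\zero$ and $\|\vt\|_\infty>N$, then there is $\vs\in\Z^n\setminus\{\zero,\vt\}$ with $A\vs=\zero$ and $\vs\sqsubseteq\vt$.
\end{lemma}

\begin{proof}
Changing the signs of columns of $A$ does not affect $N$, so assume $\vt\ge\zero$. Put $\vw=\vt/\|\vt\|_\infty$ and $\vp_k=\lfloor k\vw\rfloor$ for $k=0,\dots,N$. The integer vectors $A\vp_k=A(\vp_k-k\vw)$ lie in $A[-1,0]^n$. This set has at most $N$ integer points, since its $i$-th coordinate ranges over an interval of length $\sum_j|a_{ij}|$. Hence $A\vp_k=A\vp_l$ for some $k<l$. The vector $\vs=\vp_l-\vp_k$ satisfies $A\vs=\zero$ and $\zero\le\vs\le N\vw\le\vt$. In a coordinate with $w_j=1$ we have $0<s_j=l-k<t_j$.
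\end{proof}

\begin{theorem}\label{th:explicit}
The set
\[
\cS(A)=\cC(A^R)\cup\bigl\{\vt\in\ker_\X(A) \bigm| D\vt\in\Z^n,\ \|\vt\|_\infty\le N\bigr\}
\]
is a finite universal test set. Moreover, for every non-optimal feasible solution $\vx$ on the grid there is $\vt\in\cS(A)$ such that $\vx+\vt$ is a better feasible solution.
\end{theorem}

\begin{proof}
Finiteness is clear, and by Lemma~\ref{le:grid} it suffices to prove the last claim.

There is a better feasible solution on the grid. Indeed, take any better feasible solution, and replace the infinite entries of $\vu$ by integers large enough to keep it feasible. Its slice becomes a polytope. A vertex of least cost is better than $\vx$, and it lies on the grid by Lemma~\ref{le:grid}.

Among the better feasible solutions $\vx+\vt$ on the grid, choose one with $\|\vt\|_1$ minimum. Suppose $\|\vt\|_\infty>N$, and take $\vs$ from Lemma~\ref{le:split}. By \eqref{eq:between}, the grid points $\vx+\vs$ and $\vx+\vt-\vs$ are feasible, and both $\vs$ and $\vt-\vs$ have smaller $1$-norm than $\vt$. One of the two points is better than $\vx$, because $\vc^T\vs+\vc^T(\vt-\vs)<0$. This contradicts the choice of $\vt$, so $\vt\in\cS(A)$.
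\end{proof}

\begin{remark}
The set $\cS(A)$ can be computed by enumeration, and it gives a finite augmentation algorithm. Start at a basic-integer solution $\vx$, and add elements of $\cS(A)$ for as long as this yields better feasible solutions. The iterates stay on the grid, so for integral $\vc$ each step gains at least $1/D$. If the optimal value $\gamma$ is finite, an optimal solution is reached within $D(\vc^T\vx-\gamma)$ steps.
\end{remark}

\section{The test set of Puerto and Ruiz Alba}\label{se:TA}

We now recall the set $\cT(A)$, assuming as in \cite{PR25} that $A^R$ has rank $m$. Hemmecke's set $\gmip(A)$ consists of the padded circuits and of those $\vt\in\ker_\X(A)$ with $\vt^I\ne\zero$ for which $\zero$ and $\vt$ are the only $\vs\in\ker_\X(A)$ with $\vs\sqsubseteq\vt$. The set of its integer parts is denoted by $\phi(\gmip(A))$.

A \concept{basis} $B$ is a set of $m$ real variables with linearly independent columns. For $\vr\in\R^m$, let $\vv_B(\vr)\in\R^n$ be the solution of $A\vv=\vr$ supported on $B$. For $\vg\in\Z^{n_I}$, the \concept{basic-integer direction}
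\[
\vt_B(\vg)=(\zero,\vg)-\vv_B(A^I\vg)
\]
is the only vector of $\ker(A)$ with integer part $\vg$ and real part supported on $B$. For two bases, put
\[
I_\vg(B,B')=\bigl\{\alpha\in[0,1] \bigm| \vv_B(\vr-\alpha A^I\vg)=\vv_{B'}(\vr-\alpha A^I\vg)\text{ for some }\vr\in\Z^m\bigr\}.
\]
Here $\vr$ plays the role of $\vb-A^I\vx^I$. Thus $\alpha$ is a fraction of the step $\vg$ at which the two basic solutions can coincide.

\begin{definition}\label{de:TA}
Let $T_\vg$ be the set of all vectors
\begin{equation}\label{eq:chain}
\sum_{k=0}^{\ell}(\alpha_{k+1}-\alpha_k)\,\vt_{B_k}(\vg),
\end{equation}
where $\ell\ge0$, $B_0,\dots,B_\ell$ are bases, $0=\alpha_0<\dots<\alpha_{\ell+1}=1$, and $\alpha_k\in I_\vg(B_{k-1},B_k)$ for $1\le k\le\ell$. Then
\[
\cT(A)=\cC(A^R)\cup\bigcup_{\vg\in\phi(\gmip(A))}T_\vg .
\]
\end{definition}

The sums \eqref{eq:chain} are those enumerated by \cite[Algorithm 4]{PR25}, with one proviso. The coincidence of two basic solutions is introduced there for adjacent bases, that is, bases differing in one column. We admit all pairs, and Example~\ref{ex:adjacent} shows that the theorem fails with adjacent pairs only.

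\subsection{Finiteness}

\begin{lemma}\label{le:finite}
The set $\cT(A)$ is a bounded subset of the grid, and hence finite.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:split}, every $\vg\in\phi(\gmip(A))$ has $\|\vg\|_\infty\le N$. Each $T_\vg$ lies in the convex hull of the finitely many $\vt_B(\vg)$, so $\cT(A)$ is bounded. Summation by parts turns \eqref{eq:chain} into
\[
\vt_{B_\ell}(\vg)+\sum_{k=1}^{\ell}\alpha_k\bigl(\vt_{B_{k-1}}(\vg)-\vt_{B_k}(\vg)\bigr).
\]
By linearity, $\alpha\in I_\vg(B,B')$ gives $\alpha(\vt_B(\vg)-\vt_{B'}(\vg))=\vv_{B'}(\vr)-\vv_B(\vr)$ for some $\vr\in\Z^m$. So every term lies on the grid, by Lemma~\ref{le:grid}.
\end{proof}

\subsection{Universality}

We follow the optimum of a slice while its integer part moves along a segment. This is parametric linear programming, with ties broken by the usual lexicographic device.

\begin{theorem}[Puerto and Ruiz Alba]\label{th:TA}
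The set $\cT(A)$ is a finite universal test set.
\end{theorem}

\begin{proof}
Finiteness is Lemma~\ref{le:finite}. Let $\vx$ be a non-optimal basic-integer solution. We may assume that $\vx$ is optimal in its slice, since otherwise a padded circuit improves it. Choose $\vg\in\Z^{n_I}$ with $\|\vg\|_1$ minimum such that $P(\vx^I+\vg)$ contains a better point; then $\vg\ne\zero$. For $\alpha\in[0,1]$ put $P_\alpha=P(\vx^I+\alpha\vg)$. These slices are non-empty by convexity. They have the same recession cone as $P_0$, so the cost is bounded below on each of them.

Let $j_1,\dots,j_q$ be the variables tight at $\vx$, and set
\[
F(\vy)=\bigl(\vc^T\vy,\ |y_{j_1}-x_{j_1}|,\ \dots,\ |y_{j_q}-x_{j_q}|\bigr).
\]
The map $F$ is affine on the box $\zero\le\vy\le\vu$. It is injective on each $P_\alpha$, because the columns free at $\vx$ are independent. Minimizing its components in turn, we find that $F$ has a unique lexicographic minimizer $\vy_\alpha$ on $P_\alpha$, which is a vertex. We have $\vy_0=\vx$, and $\vy_1$ is a better feasible solution. For all $\alpha,\beta\in[0,1]$,
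\begin{equation}\label{eq:exchange}
\vy_\alpha+\ve\in P_\alpha\quad\text{and}\quad\vy_\beta-\ve\in P_\beta\quad\Longrightarrow\quad\ve=\zero .
\end{equation}
Indeed, $F(\vy_\alpha+\ve)+F(\vy_\beta-\ve)=F(\vy_\alpha)+F(\vy_\beta)$, whereas for $\ve\neq\zero$ each term on the left would lexicographically exceed its counterpart on the right. It remains to show that $\vt=\vy_1-\vx$, whose integer part is $\vg$, lies in $\gmip(A)$ and in $T_\vg$.

\emph{Membership in $\gmip(A)$.} Let $\vt=\vs+\ve$ with $\vs,\ve\in\ker_\X(A)$ and $\vs,\ve\sqsubseteq\vt$. By \eqref{eq:between}, $\vx+\vs$ and $\vx+\ve$ are feasible. One of them, say $\vx+\vs$, is better than $\vx$. The choice of $\vg$ forces $\vs^I=\vg$ and $\ve^I=\zero$. Thus $\vy_0+\ve\in P_0$ and $\vy_1-\ve\in P_1$, and \eqref{eq:exchange} gives $\ve=\zero$.

\emph{Membership in $T_\vg$.} Let $J_\alpha$ be the set of $\beta\in[0,1]$ for which some $\vz\in P_\beta$ agrees with $\vy_\alpha$ in all variables tight at $\vy_\alpha$. Any such $\vz$ equals $\vy_\beta$. To see this, apply \eqref{eq:exchange} to $\ve=\varepsilon(\vy_\beta-\vz)$ with small $\varepsilon>0$. We have $\vy_\beta-\ve\in P_\beta$ by convexity. We have $\vy_\alpha+\ve\in P_\alpha$ because, in each variable tight at $\vy_\alpha$, its value lies between those of $\vz$ and $\vy_\beta$.

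Being a projection of a polyhedron, $J_\alpha$ is a closed interval, and it contains $\alpha$. It depends only on which bounds $\vy_\alpha$ meets, so there are finitely many such intervals. Let $0=\alpha_0<\dots<\alpha_{\ell+1}=1$ be all their endpoints. If $\mu$ is the midpoint of $[\alpha_k,\alpha_{k+1}]$, then $J_\mu\supseteq[\alpha_k,\alpha_{k+1}]$. Take a basis $B_k$ containing the free variables of the vertex $\vy_\mu$. In each real variable outside $B_k$, both $\vy_{\alpha_k}$ and $\vy_{\alpha_{k+1}}$ take the same integer value as $\vy_\mu$. Hence
\[
\vy_{\alpha_{k+1}}-\vy_{\alpha_k}=(\alpha_{k+1}-\alpha_k)\,\vt_{B_k}(\vg),
\]
and $\vt$ is the sum \eqref{eq:chain}. For $1\le k\le\ell$, the real variables of $\vy_{\alpha_k}$ outside $B_{k-1}\cap B_k$ are integers. So $\vy_{\alpha_k}=\vv+\vw+(\zero,\alpha_k\vg)$, with $\vv$ supported on $B_{k-1}\cap B_k$ and $\vw\in\Z^n$. Then $A\vv=\vr-\alpha_kA^I\vg$ with $\vr=\vb-A\vw\in\Z^m$, which shows that $\alpha_k\in I_\vg(B_{k-1},B_k)$. Therefore $\vt\in T_\vg$.
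\end{proof}

The last example explains the proviso that follows Definition~\ref{de:TA}.

\begin{example}\label{ex:adjacent}
Minimize $x_1+x_2+x_3+x_4-x_5$ subject to
\[
x_1-x_2+2x_5=1,\qquad x_3-x_4+2x_5=1,\qquad x_1,\dots,x_4\in\R_{\ge0},\quad x_5\in\Z_{\ge0}.
\]
The feasible solutions better than the basic-integer solution $\vx=(1,0,1,0,0)$ are the points $(p,1+p,q,1+q,1)$ with $p,q\ge0$ and $p+q<\frac12$. Here $D=1$ and $\phi(\gmip(A))=\{0,\pm1\}$. By Lemma~\ref{le:finite}, the only element of $\cT(A)$ that can improve $\vx$ is
\[
(-1,1,-1,1,1)=\tfrac12\,\vt_{\{1,3\}}(1)+\tfrac12\,\vt_{\{2,4\}}(1).
\]
For $B\neq B'$ we have $I_1(B,B')=\{0,\frac12,1\}$, so a sum \eqref{eq:chain} changes basis at most once. If the two bases are adjacent, one of the pairs $(t_1,t_2)$ and $(t_3,t_4)$ equals $(-2,0)$ or $(0,2)$, and the required direction is missed.
\end{example}

\section{Concluding remarks}\label{se:conclusions}

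The existence of a finite universal test set follows from Lemmas~\ref{le:grid} and~\ref{le:split} by choosing a nearest better point of the grid. Bases and degenerate points are needed only to reach the particular set $\cT(A)$. Its finiteness does not depend on that of the sets $I_\vg(B,B')$, which equal $[0,1]$ whenever $\vt_B(\vg)=\vt_{B'}(\vg)$. We have not tried to make $\cS(A)$ small, and we make no claim about its efficiency in computations.

\end{document}
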